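# A short proof of a corrected convergence rate for functional Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional $Q$-learning estimates an individualized treatment regime by regressing the outcome on $K_n$ principal component scores predicted from sparse, noisy longitudinal data. Theorem 3.1 of Laber and Staicu (2018) asserts that the estimated $Q$-function converges at rate $K_nn^{-1/2}+K_n^{1/2}n^{-\Delta}$ whenever $K_n\to\infty$ and $K_n/n^{2\Delta}\to0$. Here $n^{-\Delta}$ is the accuracy of the estimated mean, covariance and error variance. We show that this is false as stated, and we give a short proof of a corrected version. To their Gaussian model we add a bounded conditional outcome variance, conditions on the number and distribution of visits, and non-collinearity of the covariates with the scores. If the covariance eigenvalue $\lambda_{K_n}$ is of larger order than $n^{-\Delta}+n^{-1/2}$, then the root mean squared error is $O_p\{(K_n/n)^{1/2}+n^{-\Delta}+\lambda_{K_n+1}\}$. An explicit choice of $K_n$, depending on the eigenvalues and $\Delta$, recovers the asserted rate. The proof needs no eigengaps, no sample splitting, and no bounds on individual eigenfunctions.

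## 1 Introduction

A patient's symptom history often bears on which treatment will work best, but it is usually recorded with error at a few irregular visits. Laber and Staicu (2018) proposed to summarize such a history by its predicted functional principal component scores, and to use these as regressors in $Q$-learning. Their main result, Theorem 3.1, states that the estimator $\widehat Q_n$ based on data $\mathcal D_n$ and $K_n$ scores satisfies

$$
\mathbb E\big\{|\widehat Q_n-Q|\,\big|\,\mathcal D_n\big\}=O_p\big(K_nn^{-1/2}+K_n^{1/2}n^{-\Delta}\big)\tag{1}
$$

under their assumptions (A1)-(A13), provided that $K_n\to\infty$ and $K_n/n^{2\Delta}\to0$.

This statement cannot be proved, because it is false. Truncation bias violates (1) if $K_n$ grows too slowly, and least squares can be unstable if $K_n$ grows too quickly. The authors remark that the eigenvalue decay dictates $K_n$, so one might read the theorem as asserting (1) for some sequence. Under (A1)-(A13) alone, this reading is also false. We prove it under the additional conditions (B1)-(B4) of Section 3, with an explicit range of $K_n$ and in the stronger mean square norm.

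Regression on sparse functional predictors goes back to Yao et al. (2005a,b). Theory with a diverging number of components has been developed by Gajardo et al. (2021) and Yan and Yao (2026), for other estimators or losses and under conditions on the spacing of eigenvalues. Our argument is closer to analyses of principal component regression with fully observed predictors (Dicker et al., 2017; Blanchard and Mücke, 2018; Wahl, 2018). As in Wahl (2018), we compare the estimator with the projection of the true coefficient onto the *estimated* eigenspace. Bounding a sample covariance operator in Hilbert-Schmidt norm is standard (e.g., Caponnetto and De Vito, 2007). So is proving stability of least squares by comparing empirical and population norms (Cohen et al., 2013).

The simplification comes from treating the predicted trajectory as a single regressor in $L^2[0,1]$. One comparison of norms, which does not involve $K_n$, then controls both the sampling error and the error in the regressors. What remains is Weyl's inequality and an orthogonal projection. We know of no earlier proof of the corrected statement. We have not seen the supplement containing the original argument, and we use nothing from it.

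In Section 2, we describe the model and the estimator. In Section 3, we state the corrected theorem and its corollaries. Counterexamples are given in Section 4, and Section 5 lists open questions. All proofs are in the Supplemental Material at the end of the paper.

## 2 Functional Q-learning with sparse longitudinal data

The data $\mathcal D_n$ are $n$ independent copies of $\{\mathbf X,W(\mathbf T),A,Y\}$. Here $\mathbf X\in\mathbb R^p$ contains an intercept, $A\in\{-1,1\}$ is the treatment, and $Y$ is the outcome. The measurements $W(T_j)=Z(T_j)+\epsilon_j$ are taken at times $\mathbf T=(T_1,\dots,T_M)$ in $[0,1]$, where $M\ge1$ is random. Conditioning on $W(\mathbf T)$ includes conditioning on $\mathbf T$.

We work in the Gaussian model on which the score formula of Laber and Staicu rests. The process $Z$ is Gaussian with continuous mean $\mu$ and continuous covariance $G\neq0$. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma^2>0$, which is their (A7). The process, the errors and the times are independent.

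Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $|\cdot|$ for the Euclidean norm. A kernel and its integral operator share one symbol. The eigenpairs of $G$ are $(\lambda_k,\phi_k)$, with $\lambda_1\ge\lambda_2\ge\cdots\ge0$. Keeping the original numbering, we assume:

- (A1) $\mathbb E(Y\mid\mathbf X,Z,A)=\mathbf X^\top\alpha^*+\langle\beta^*,Z\rangle+A\{\mathbf X^\top\delta^*+\langle\gamma^*,Z\rangle\}$;
- (A2) $Y$ and $W(\mathbf T)$ are independent given $(\mathbf X,Z,A)$;
- (A3) $A$ and $Z$ are independent given $\{\mathbf X,W(\mathbf T)\}$, and $P\{A=1\mid\mathbf X,W(\mathbf T)\}$ is bounded away from $0$ and $1$;
- (A4) $Z$ and $\mathbf X$ are independent given $W(\mathbf T)$;
- (A5) $\beta^*,\gamma^*\in L^2[0,1]$.

Define
$$
\Sigma=G(\mathbf T,\mathbf T)+\sigma^2I_M,\qquad u=\Sigma^{-1}\{W(\mathbf T)-\mu(\mathbf T)\},\qquad V=\sum_{j=1}^MG(\cdot,T_j)\,u_j .
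$$
Gaussian conditioning gives $V=\mathbb E\{Z-\mu\mid W(\mathbf T)\}$. The predicted scores are $\ell_k=\langle\phi_k,V\rangle=\lambda_k\phi_k(\mathbf T)^\top u$. For $\theta=(\alpha,\beta,\delta,\gamma)$ in the Hilbert space $\mathcal H=(\mathbb R^p\times L^2[0,1])^2$, whose norm we also write as $\|\cdot\|$, put
$$
f_\theta=\mathbf X^\top\alpha+\langle\beta,V\rangle+A\{\mathbf X^\top\delta+\langle\gamma,V\rangle\}.
$$
By (A2)-(A4), the function $Q=\mathbb E\{Y\mid\mathbf X,W(\mathbf T),A\}$ is obtained from (A1) on replacing $Z$ by $\mu+V$. After absorbing $\mu$ into the intercepts, we have $Q=f_{\theta^*}$.

Let $\widehat\mu$, $\widehat G$ and $\widehat\sigma^2$ be estimators computed without using the outcomes, with $\widehat G$ symmetric. Substituting them above defines $\widehat\Sigma$, $\widehat u$, $\widehat V$ and $\widehat f_\theta$. Let $(\widehat\lambda_k,\widehat\phi_k)$, $k\le K$, be the leading eigenpairs of $\widehat G$, omitting any whose eigenvalue is not positive. The estimated scores of Yao et al. (2005a) are
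$$
\widehat\ell_k=\widehat\lambda_k\widehat\phi_k(\mathbf T)^\top\widehat u=\langle\widehat\phi_k,\widehat V\rangle .
$$
Functional $Q$-learning regresses $Y$ on $\mathbf X$, these scores, and their products with $A$. Equivalently, $\widehat Q_n=\widehat f_{\widehat\theta}$, where
$$
\widehat\theta\in\arg\min_{\theta\in\mathcal S}\mathbb P_n(Y-\widehat f_\theta)^2,\qquad
\mathcal S=\big\{\theta:\ \beta,\gamma\in\operatorname{span}(\widehat\phi_1,\dots,\widehat\phi_K)\big\},
$$
and $\mathbb P_n$ is the empirical measure.

## 3 Convergence rates for functional Q-learning

We retain the following assumptions of Laber and Staicu:

- (A8)-(A10) $d_n=\sup|\widehat\mu-\mu|+\sup|\widehat G-G|+|\widehat\sigma^2-\sigma^2|$ is $O_p(n^{-\Delta})$ for some $\Delta>0$;
- (A11) $\mathbb E|\mathbf X|^4<\infty$ and $\mathbb E\mathbf X\mathbf X^\top$ is nonsingular.

We do not use their (A6), that the pooled visit times are dense, or (A12), that $\sum\lambda_k^2<\infty$. Nor do we use (A13), that the coefficients of $\beta^*$ and $\gamma^*$ are $O(k^{-\varsigma})$ for some $\varsigma>1$. We add:

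- (B1) $\operatorname{Var}\{Y\mid\mathbf X,W(\mathbf T),A\}\le\tau^2$ for a constant $\tau$;
- (B2) either $M$ is bounded, or $\mathbb EM^4<\infty$ and $\widehat G$ is a nonnegative definite kernel;
- (B3) there are constants $c,C>0$ such that $\mathbb E\{M^{-1}|h(\mathbf T)|^2\}\ge c\|h\|^2$ and $\mathbb E|h(\mathbf T)|^2\le C\|h\|^2$ for all continuous $h$;
- (B4) for $v\neq0$, the variable $\mathbf X^\top v$ is not in the mean square closure of the span of $\ell_1,\ell_2,\dots$.

Assumptions (B1) and (B2) are routine moment conditions. Assumption (B3) is a quantitative form of (A6). It holds if, given $M$, the times are an ordered sample from a fixed density bounded away from zero and infinity (cf. Li and Hsing, 2010). Assumption (B4) excludes collinearity. It holds if the non-intercept covariates have a nonsingular expected conditional covariance given $W(\mathbf T)$.

Let $r_n=n^{-\Delta}+n^{-1/2}$. Let $\|f\|_P=\{\mathbb E(f^2\mid\mathcal D_n)\}^{1/2}$, where $f$ is evaluated at a new subject. The left side of (1) is at most $\|\widehat Q_n-Q\|_P$.

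**Theorem 3.1.** *Assume the model of Section 2, (A8)-(A11) and (B1)-(B4). If $\lambda_{K_n}/r_n\to\infty$, then*
$$
\|\widehat Q_n-Q\|_P=O_p\big\{(K_n/n)^{1/2}+n^{-\Delta}+\lambda_{K_n+1}\big\}.
$$

The three terms are the regression noise, the error in the predicted trajectory, and the truncation bias. The first two are smaller than their counterparts in (1) by a factor $K_n^{1/2}$. This leaves room to absorb the third.

**Corollary 3.2.** *Assume the model of Section 2, (A8)-(A11) and (B1)-(B4). Then (1) holds for every sequence such that*
$$
\lambda_{K_n}/r_n\to\infty\qquad\text{and}\qquad\lambda_{K_n+1}=O\big(K_nn^{-1/2}+K_n^{1/2}n^{-\Delta}\big).\tag{2}
$$
*If $G$ has infinite rank, then $K_n=\max\{k:\lambda_k\ge k^{1/2}r_n\}$ satisfies (2), is nondecreasing, and has $K_n\to\infty$ and $K_n/n^{2\Delta}\to0$. If $G$ has finite rank, then taking $K_n$ equal to the rank satisfies (2) and gives the rate $r_n$.*

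For example, suppose that $\lambda_k$ is of exact order $k^{-q}$ with $q>1$, and that $\Delta\le1/2$. Then (2) holds whenever $n^{\Delta/(q+1/2)}\le K_n=o(n^{\Delta/q})$. A bound on the fitted coefficients removes the upper restriction on $K_n$.

**Corollary 3.3.** *Assume the model of Section 2, (A8)-(A11) and (B1)-(B4). Let $K_n\to\infty$, and let $\widetilde Q_n$ be the least squares fit over $\{\theta\in\mathcal S:\|\theta\|\le K_n^{1/2}\}$. Then*
$$
\|\widetilde Q_n-Q\|_P=O_p\big(K_n^{1/2}r_n+\lambda_{K_n+1}\big).
$$

**Remark 3.4.** Let $\widehat\pi=\arg\max_a\widehat Q_n(\cdot,a)$. Pointwise,
$$
\max_aQ(\cdot,a)-Q(\cdot,\widehat\pi)\le\sum_a|\widehat Q_n(\cdot,a)-Q(\cdot,a)|.
$$
By (A3), the expected left side, which is the regret, therefore inherits each rate above.

**Remark 3.5.** Laber and Staicu display the scores with $G$ truncated to rank $K$ inside $\Sigma$, which is exact when $G$ has rank at most $K$. We use the untruncated scores of Yao et al. (2005a), whom they cite for this step. Our proofs are unchanged if $\widehat\Sigma$ is built from any nonnegative definite kernel within $O_p(n^{-\Delta})$ of $G$ in the supremum norm.

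## 4 Counterexamples to the original statement

Let $m_1,m_2,\dots$ enumerate the nonnegative integers, with $m_1=0$ and $m_{2j}=2^j$. Gram-Schmidt applied to $t^{m_1},t^{m_2},\dots$ gives an orthonormal basis $\phi_1=1,\phi_2,\dots$ of $L^2[0,1]$ consisting of polynomials. Choose $\lambda_1>\lambda_2>\cdots>0$ so that
$$
\sum_k\lambda_k\max_{z\in\mathbb C,\,|z|\le k}|\phi_k(z)|^2\le1 .
$$
Then $G=\sum_k\lambda_k\phi_k\otimes\phi_k$ is analytic, and $G(t,t)\le1$ on $[0,1]$.

Take $\mu=0$, $\sigma^2=1$, and one uniformly distributed visit per subject. Assign treatment by an independent fair coin. Let $Y$ equal $\langle\beta^*,Z\rangle$ plus independent standard normal noise, where $\beta^*=\sum_kk^{-2}\phi_k$. Use the exact values $\widehat G=G$ and $\widehat\sigma^2=1$, and set $\Delta=1/4$. Write $\mathcal E_n$ for the left side of (1).

**Proposition 4.1.** *Assumptions (A1)-(A13) and (B1)-(B3) hold in each of the following cases, and (B4) holds in (a) and (b).*

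*(a) Let $\mathbf X=1$ and $\widehat\mu=0$. There is a nondecreasing sequence $K_n\to\infty$, with $K_n\le\log n$, such that $\mathcal E_n\ge1/\log n$ for all large $n$.*

*(b) Let $\mathbf X=1$ and $\widehat\mu=0$. If $10\log_2n\le K_n=o(n)$, then $\mathcal E_n\to\infty$ in probability.*

*(c) Let $\mathbf X=(1,\ell_1)^\top$ and $\widehat\mu(t)=t^{n^4}/n$. If $1\le K_n=o(n)$, then $\mathcal E_n\to\infty$ in probability.*

The rate in (1) is $o(1/\log n)$ in case (a), and it tends to zero whenever $K_n/n^{2\Delta}\to0$. Thus each case contradicts the original theorem. Cases (a) and (b) show that $K_n$ must be restricted from both sides, even when the mean and covariance are known. Case (c) shows that, without (B4), there may be no valid sequence at all.

## 5 Discussion

The rate (1) does not hold in the generality originally claimed. It does hold under (B1)-(B4) for the truncation levels in (2), and such levels always exist. We have not shown that (B1)-(B3) are necessary or that the rate in Theorem 3.1 is optimal. The explicit truncation level depends on $\Delta$ and the unknown eigenvalues. Data-driven truncation and nonlinear working models are left for future work.

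## Supplemental Material

Write $K=K_n$ and $\|f\|_n=(\mathbb P_nf^2)^{1/2}$. Constants implied by $\lesssim$ and $\asymp$ depend only on the model. Define the nonnegative operator $\Gamma$ on $\mathcal H$ by $\Gamma\theta=(\alpha,G\beta,\delta,G\gamma)$.

### S.1 Comparison of norms

**Lemma S1.** *For all $\theta\in\mathcal H$, $\|f_\theta\|_P\asymp\|\Gamma\theta\|$.*

*Proof.* Given $\mathbf T$, we have $u\sim N(0,\Sigma^{-1})$, and the eigenvalues of $\Sigma$ lie between $\sigma^2$ and $\sigma^2+M\max_tG(t,t)$. Since $\langle b,V\rangle=(Gb)(\mathbf T)^\top u$, assumption (B3) gives
$$
\|\langle b,V\rangle\|_P^2=\mathbb E\big\{(Gb)(\mathbf T)^\top\Sigma^{-1}(Gb)(\mathbf T)\big\}\asymp\|Gb\|^2 .
$$
In particular, $\langle b,V\rangle$ lies in the closed span of the $\ell_k$. By (B4), the distance from $\mathbf X^\top v$ to that span is a norm on $\mathbb R^p$. Hence $|v|\lesssim\|\mathbf X^\top v+\langle b,V\rangle\|_P$. The triangle inequality then gives the same bound for $\|Gb\|$, so
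$$
\|\mathbf X^\top v+\langle b,V\rangle\|_P^2\asymp|v|^2+\|Gb\|^2 .
$$
By (A3), $\|f_\theta\|_P^2$ is comparable to the sum of these quantities over $(v,b)=(\alpha\pm\delta,\beta\pm\gamma)$. The parallelogram law finishes the proof. ∎

**Lemma S2.** *There is $R_n=O_p(r_n)$ such that, with probability tending to one, the following hold for all $\theta\in\mathcal H$ simultaneously:*

*(i) $\|\widehat f_\theta-f_\theta\|_P$ and $\|\widehat f_\theta-f_\theta\|_n$ are at most $R_n\|\theta\|$;*

*(ii) any two of $\|f_\theta\|_P$, $\|f_\theta\|_n$, $\|\widehat f_\theta\|_P$ and $\|\widehat f_\theta\|_n$ differ by at most $R_n\|\theta\|$.*

*Proof.* (i) We have $\|\widehat\Sigma-\Sigma\|_{\rm op}\le Md_n$. By (B2), once $d_n$ is below a fixed constant, $\widehat\Sigma\succeq(\sigma^2/2)I_M$ for every possible $\mathbf T$. The identities
$$
\widehat u-u=\widehat\Sigma^{-1}\{(\Sigma-\widehat\Sigma)u+(\mu-\widehat\mu)(\mathbf T)\},\qquad
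\widehat V-V=(\widehat G-G)(\cdot,\mathbf T)u+\widehat G(\cdot,\mathbf T)(\widehat u-u)
$$
then give $\|\widehat V-V\|\lesssim d_nF$, where $F=M^{3/2}(1+|u|)$. Thus $|\widehat f_\theta-f_\theta|\lesssim d_nF\|\theta\|$ for every subject, whether in the sample or new. Since $\mathbb E(|u|^2\mid\mathbf T)\le M/\sigma^2$, we have $\mathbb EF^2\lesssim\mathbb EM^4<\infty$. Hence $\|F\|_P+\|F\|_n=O_p(1)$, which proves (i).

(ii) Put $\widetilde V=\sum_k\lambda_k^{1/2}\{\phi_k(\mathbf T)^\top u\}\phi_k$ and $U=(\mathbf X,\widetilde V,A\mathbf X,A\widetilde V)$. By Mercer's theorem,
$$
f_\theta=\langle\Gamma^{1/2}\theta,U\rangle,\qquad\|\widetilde V\|^2=u^\top G(\mathbf T,\mathbf T)u\le u^\top\Sigma u .
$$
Given $\mathbf T$, the last variable is $\chi^2_M$, so $\mathbb E\|U\|^4<\infty$. Let $\eta_n$ be the Hilbert-Schmidt norm of $\mathbb P_n(U\otimes U)-\mathbb E(U\otimes U)$. By independence, $\mathbb E\eta_n^2\le\mathbb E\|U\|^4/n$. By Lemma S1,
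$$
\big|\,\|f_\theta\|_n^2-\|f_\theta\|_P^2\,\big|\le\eta_n\langle\theta,\Gamma\theta\rangle\le\eta_n\|\theta\|\,\|\Gamma\theta\|\lesssim\eta_n\|\theta\|\,\|f_\theta\|_P .
$$
Dividing by $\|f_\theta\|_n+\|f_\theta\|_P$, when this is nonzero, gives $\big|\,\|f_\theta\|_n-\|f_\theta\|_P\,\big|\lesssim\eta_n\|\theta\|$. Together with (i), this proves (ii). ∎

### S.2 Proofs of Theorem 3.1 and its corollaries

*Proof of Theorem 3.1.* We work on the event in Lemma S2. Let $\rho_n=(K/n)^{1/2}+n^{-\Delta}+\lambda_{K+1}$.

Weyl's inequality states that the $k$th largest positive eigenvalues of two compact self-adjoint operators, padded with zeros, differ by at most the operator norm of their difference. Here $\|\widehat G-G\|_{\rm op}\le d_n$. So the retained eigenvalues of $\widehat G$ are at least $\lambda_K-d_n$, and the others lie in $[-d_n,\lambda_{K+1}+d_n]$. Passing back from $\widehat G$ to $G$ costs another $d_n$, so
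$$
\|\Gamma\theta\|\ge\min(1,\lambda_K-2d_n)\|\theta\|\quad(\theta\in\mathcal S),\qquad
\|\Gamma\theta\|\le(\lambda_{K+1}+2d_n)\|\theta\|\quad(\theta\perp\mathcal S).\tag{S1}
$$

*Approximation.* Let $\theta^\circ$ be the orthogonal projection of $\theta^*$ onto $\mathcal S$. Write $\widehat f_{\theta^\circ}-Q=(\widehat f_{\theta^\circ}-f_{\theta^\circ})+f_{\theta^\circ-\theta^*}$. The two lemmas and the second part of (S1) give
$$
\max\big(\|\widehat f_{\theta^\circ}-Q\|_P,\ \|\widehat f_{\theta^\circ}-Q\|_n\big)\le\|f_{\theta^\circ-\theta^*}\|_P+2R_n\|\theta^*\|=O_p(\lambda_{K+1}+r_n).\tag{S2}
$$

*Error in the sample.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the sample values of $\{\widehat f_\theta:\theta\in\mathcal S\}$. Its rank is at most $2p+2K$. Condition on all the data except the outcomes. Then $\Pi$ is fixed, and the residuals $Y_i-Q_i$ are independent and centered, with variances at most $\tau^2$. Hence $\|\Pi(Y-Q)\|_n^2$ has conditional mean at most $\tau^2(2p+2K)/n$. With $h=\widehat\theta-\theta^\circ\in\mathcal S$,
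$$
\|\widehat f_h\|_n=\|\Pi Y-\widehat f_{\theta^\circ}\|_n\le\|\Pi(Y-Q)\|_n+\|Q-\widehat f_{\theta^\circ}\|_n=O_p(\rho_n).\tag{S3}
$$

*Error at a new subject.* Both $d_n$ and $R_n$ are $o_p(\lambda_K)$. By Lemma S1 and the first part of (S1), $2R_n\|h\|\le\|f_h\|_P$ with probability tending to one. By Lemma S2, $\|f_h\|_P\le\|\widehat f_h\|_n+R_n\|h\|$. Therefore $R_n\|h\|\le\|\widehat f_h\|_n$, and
$$
\|\widehat f_h\|_P\le\|\widehat f_h\|_n+R_n\|h\|\le2\|\widehat f_h\|_n .
$$
Since $\widehat Q_n-Q=\widehat f_h+(\widehat f_{\theta^\circ}-Q)$, the result follows from (S2) and (S3). ∎

*Proof of Corollary 3.2.* The first and last claims follow directly from Theorem 3.1. Suppose that all $\lambda_k$ are positive. Since $r_n$ decreases to zero, the stated $K_n$ is defined for large $n$, is nondecreasing, and diverges. By its definition,
$$
\lambda_{K_n}/r_n\ge K_n^{1/2}\to\infty,\qquad\lambda_{K_n+1}<(K_n+1)^{1/2}r_n,\qquad K_n/n^{2\Delta}\le K_nr_n^2\le\lambda_{K_n}^2\to0 .\qquad∎
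$$

*Proof of Corollary 3.3.* The bound (S2) and the inequality and rate in (S3) did not use $\lambda_K/r_n\to\infty$. For large $n$, the point $\theta^\circ$ is feasible. Let $h$ be the constrained estimate minus $\theta^\circ$. The constrained fit is the projection of $\Pi Y$ onto a compact convex set containing $\widehat f_{\theta^\circ}$. Such projections are contractions, so $\|\widehat f_h\|_n\le\|\Pi Y-\widehat f_{\theta^\circ}\|_n=O_p(\rho_n)$. As $\|h\|\le2K^{1/2}$, Lemma S2 gives $\|\widehat f_h\|_P\le\|\widehat f_h\|_n+2K^{1/2}R_n$. Adding (S2) completes the proof. ∎

### S.3 Proof of Proposition 4.1

The assumptions hold by construction. For (A4), note that $\mathbf X$ is a function of $(T,W)$. For (B4) with $\mathbf X=1$, note that every $\ell_k$ has mean zero.

Put $s(t)=1+G(t,t)\in[1,2]$. Given $T$, we have $W\sim N\{0,s(T)\}$, and
$$
\widehat\ell_k=\lambda_k\phi_k(T)\{W-\widehat\mu(T)\}/s(T).
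$$
Least squares fits the two treatment arms separately. Let $D=\widehat Q_n(\cdot,1)-Q(\cdot,1)$, so that $\mathcal E_n\ge\frac12\mathbb E(|D|\mid\mathcal D_n)$.

(a) Here $D=c_0+h(T)W/s(T)$, where $c_0$ is a constant and $h=G(b-\beta^*)$ for some $b\in\operatorname{span}(\phi_1,\dots,\phi_K)$. By the symmetry of $W$ given $T$, we have $\mathbb E(|D|\mid\mathcal D_n)\ge\pi^{-1/2}\int|h|$. Hence, whatever the data,
$$
\mathcal E_n\ge\frac{|\langle h,\phi_{K+1}\rangle|}{4\sup|\phi_{K+1}|}=\frac{\lambda_{K+1}}{4(K+1)^2\sup|\phi_{K+1}|}=:\kappa_K>0 .
$$
Take $K_n$ to be the largest $K\le\log n$ with $\kappa_K\ge1/\log n$.

(b) and (c). In each case the span of the regressors contains a function $f$ that is very small on the sample.

- In (b), take $m=2^{\lfloor K/2\rfloor}$ and $f=T^mW/s(T)$. This is in the span because $t^m\in\operatorname{span}(\phi_1,\dots,\phi_K)$.
- In (c), take $m=n^4$ and $f=T^m/s(T)$. This is a multiple of $\ell_1-\widehat\ell_1$.

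In both cases $m\ge n^4$ and $\mathbb E|f|\ge1/\{4(m+1)\}$. With probability at least $1-1/n$, every $T_i$ is at most $1-n^{-2}$, and then $T_i^m\le e^{-\sqrt m}$. Thus $\sum_if_i^2=O_p(ne^{-2\sqrt m})$, where $f_i=f(T_i,W_i)$.

The regressors are linearly independent analytic functions of $(T,W)$, and this pair has a density. The design matrix of the arm $A=1$ therefore has full column rank almost surely once the arm has $K+2$ subjects. This occurs with probability tending to one.

Define the linear functional $L(g)=\mathbb E(g\operatorname{sign}f\mid\mathcal D_n)$, so that $\mathcal E_n\ge|L(D)|/2$. By linearity of least squares, $L\{\widehat Q_n(\cdot,1)\}=\sum_iw_iY_i$ for weights $w_i$ that depend only on the design. Least squares reproduces $f$, so $\sum_iw_if_i=L(f)=\mathbb E|f|$. Given the design, the $Y_i$ are independent and normal, with variances at least one. By the Cauchy-Schwarz inequality, $L(D)$ is conditionally normal with variance at least
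$$
\sum_iw_i^2\ge\frac{(\mathbb E|f|)^2}{\sum_if_i^2}.
$$
The right side tends to infinity in probability, because $e^{2\sqrt m}/\{n(m+1)^2\}\to\infty$. Hence $\mathcal E_n\to\infty$ in probability. ∎

The proof of (b) also applies to the truncated scores of Remark 3.5, with $s(t)$ in the regressors replaced by $1+\sum_{k\le K}\lambda_k\phi_k(t)^2$. The original statement therefore fails under either definition of the scores.
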